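# REFERENCE LOCKING IN RLVR: LENGTH-MATCHED REFERENCES FOR GLOBALLY CONVERGENT PRIOR CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prior-Corrected RLVR (PC-RLVR) aims to make the allocation among correct reasoning modes independent of the initial policy. Its mode-level oracle provably does so. The practical method, however, standardizes response surprisal against a historical reference pooled across prompts. We ask whether this correction also forgets its initialization, and we answer the question for exact KL-regularized updates. With one prompt and a small step size it does: the policy converges globally to Shannon's capacity-achieving distribution on the correct responses. With a pooled reference it need not. For every $K$, we construct two prompts on which any of $K$ correct modes takes almost all probability if it is sufficiently favored initially. We call this *reference locking*. To remove it, we weight the reference by the square root of response length and add one nat to each surprisal. The policy then converges geometrically to an initialization-independent limit on every finite instance. The weighting is unique up to scale: every other length weighting admits reference locking.

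## 1 INTRODUCTION

A binary verifier does not distinguish between correct solutions. In reinforcement learning with verifiable rewards (RLVR), their relative probabilities are therefore decided by the training dynamics. Anonymous (n.d.) shows that KL-regularized policy improvement preserves the initial allocation among correct modes, and calls this *prior locking*. That work also proves that an oracle correction, which knows the probability of each mode, converges to the uniform allocation.

Mode probabilities cannot be observed, so PC-RLVR uses a substitute. It centers a response's surprisal at its length times a reference value, divides by the square root of the length, and maps the result to a bounded weight. The reference is a moving average of per-token surprisal over all prompts. The existing guarantee for this construction is a stationarity bound for one fixed prompt, with structural residuals that need not vanish. It does not identify a limiting policy, and it leaves a basic question open: *does the response-level correction forget the initial policy?*

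We show that the answer depends on how the reference is averaged. A prompt-specific reference leads to a unique limit. Pooling creates a feedback loop, because the reference determines which lengths are favored and the favored responses determine the reference. This loop can amplify an initial imbalance that uncorrected training would merely preserve. It requires neither sampling noise nor shared policy parameters. We then determine which length weightings of the reference avoid the problem, and find exactly one.

Our main contributions are:

- We identify the limit of response-level prior correction on one prompt, and prove global convergence with the lagged reference and the nonlinear weights included.
- We establish *reference locking* for the pooled reference of PC-RLVR, with any number of possible winning modes. We also give a covariance condition for multiple equilibria.
- We propose a length-matched pooled reference and prove global geometric convergence. Every other length weighting fails, including both response-level and token-level averaging.

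## 2 RELATED WORK

**Allocation among correct modes.** Sinha et al. (2026), Lochab et al. (2026), and d'Aliberti et al. (2026) study concentration among equally rewarded outcomes and propose ways to counteract it. He et al. (2025) and Li et al. (2026) reshape the learning signal using response likelihood. The closest work is Anonymous (n.d.), from which we take the correction and the KL-regularized model. Our proofs also adapt its order-preservation argument. It lists cross-prompt heterogeneity as a limitation of its analysis. Our results are consistent with its theorems, and show that pooling can restore the dependence on initialization that its oracle removes.

**Multiple equilibria in post-training.** Hwang & Hwang (2026) find initialization-dependent outcomes under self-consistency rewards. Ding (2026) analyzes a collective instability of majority-vote rewards caused by shared parameters. In both settings, the reward favors responses that are already likely. Here the verifier is fixed, and at a fixed reference the weight of a response decreases with its probability. The positive feedback comes entirely from a normalization statistic.

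**Entropy per unit cost.** The distribution $e^{-C\cdot\mathrm{length}}$ achieves the capacity of a noiseless channel with unequal symbol durations (Shannon, 1948; Krause, 1962; see Böcherer, 2012). Jimbo & Kunisawa (1979) give an iteration for capacity per unit cost. Our analysis of the matched reference uses the parametric reduction of Dinkelbach (1967) and a Bregman ascent inequality in the style of Bauschke et al. (2017). These tools are known. What we add is their connection to the surprisal reference, convergence under saturating weights and a lagged average, and the necessity of the weighting.

## 3 RESPONSE-LEVEL CORRECTION AND REFERENCE LOCKING

### 3.1 RESPONSE-LEVEL DYNAMICS

An *instance* consists of finitely many prompts $x$, with probabilities $\nu_x>0$ and disjoint finite response sets $\mathcal Y_x$. Each prompt has a nonempty correct set $\mathcal Y_x^+$, partitioned into modes. Response $y$ has integer length $H(y)\ge1$. We write $h=\sqrt H$ and let $h_{\max}$ be its largest value.

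A policy $\pi$ gives a distribution on each $\mathcal Y_x$. Its surprisal is $S=-\log\pi$, and $\mathbb E_\pi$ averages over prompts and responses. At round $t$, let $P_t(x)$ be the success probability, $p_t$ the policy conditioned on success, and $q_t(m)$ the mass of mode $m$ under $p_t$.

The PC-RLVR weight is

$$
\hat\omega_t(y)=1+\frac{2\tau}{\pi}\arctan\big(s_t\zeta_t(y)\big),\qquad
\zeta_t(y)=\frac{S_t(y)-H(y)\hat\mu_t}{h(y)},\qquad 0<\tau<1. \tag{1}
$$

Here $\hat\mu_t$ is the historical reference. The gain $s_t$ equals $\gamma/\sqrt{\hat v_t}$ in the notation of Anonymous (n.d.). Substituting (1) for the oracle weight in KL-regularized policy improvement gives, on each prompt,

$$
\pi_{t+1}(y)\propto\pi_t(y)\exp\big(\eta\,r_t(y)\hat\omega_t(y)\big),\qquad
\hat\mu_{t+1}=(1-\beta)\hat\mu_t+\beta M(\pi_t). \tag{2}
$$

We consider reference statistics of the form

$$
M_{w,b}(\pi)=\frac{\mathbb E_\pi[w(H)(S+b)]}{\mathbb E_\pi[w(H)H]},\qquad w:\mathbb N\to(0,\infty),\quad b\in\mathbb R. \tag{3}
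$$

PC-RLVR uses $M^{\rm seq}(\pi)=\mathbb E_\pi[S/H]$, which is the case $w=1/H$, $b=0$. Averaging over all tokens is the case $w=1$, $b=0$. The following conditions hold throughout.

**Assumption 3.1 (Signals and step size).** The policy $\pi_0$ has full support. The signal is $r_t(y)=a_{t,x}\in[a_-,1]$ on $\mathcal Y_x^+$, and $r_t(y)\le0$ otherwise. The gains satisfy $s_t\in[s_-,s_+]$. Here $a_-,s_->0$, $0<\beta\le1$, and $0<\eta\le\min\{1,1/\Lambda\}$, where $\Lambda:=2\tau s_+/\pi$.

Signals and gains may depend arbitrarily on the history. The assumption therefore covers binary rewards and the projected variance estimate of PC-RLVR. It also covers that method's attenuation of negative updates.

For $\mu\in\mathbb R$, define a policy supported on correct responses by

$$
p^\mu(y)=\exp\big(-\mu H(y)-z_x(\mu)h(y)\big),\qquad y\in\mathcal Y_x^+, \tag{4}
$$

where $z_x(\mu)$ is the unique number that normalizes it. The implicit function theorem shows that $z_x$ is smooth.

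**Proposition 3.2 (Form of the limit).** *If $\hat\mu_t\to\mu$, then $\pi_t\to p^\mu$ and $M(p^\mu)=\mu$. Conversely, if $M(p^\mu)=\mu$, then $(p^\mu,\mu)$ is a fixed point of (2).*

We call such a $\mu$ an *equilibrium*. The dependence of (4) on $\mu$ comes from the square root in (1). If the score were divided by $H$, equal scores would force $p=e^{-(\mu+z)H}$, and normalization would eliminate $\mu$.

### 3.2 CONVERGENCE WITH A PROMPT-SPECIFIC REFERENCE

We first consider one prompt, as in the existing analysis of PC-RLVR.

**Theorem 3.3 (Convergence to the Shannon distribution).** *Suppose there is one prompt and $M=M^{\rm seq}$. Let $C$ solve $\sum_{y\in\mathcal Y^+}e^{-CH(y)}=1$. There is $c>0$, depending only on $|\mathcal Y^+|$, $h_{\max}$, and $\Lambda$, such that if $\eta\le c\beta$, then from every initialization*

$$
\hat\mu_t\to C,\qquad \pi_t(y)\to e^{-CH(y)}\,\mathbf 1\{y\in\mathcal Y^+\}.
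$$

The reference thus learns the Shannon capacity of the correct set, with lengths acting as symbol durations. The initial policy is forgotten. Mode $m$ receives limiting mass $\sum_{y\in m}e^{-CH(y)}$, so the allocation is uniform only when these sums agree.

### 3.3 REFERENCE LOCKING UNDER POOLING

Adding one prompt can overturn this conclusion. Call a policy *level* if, within each correct mode, any two response probabilities differ by a factor of at most $e$.

**Theorem 3.4 (Reference locking).** *Let $M=M^{\rm seq}$, $K\ge2$, and $\rho,\epsilon\in(0,\frac12)$. There exist $\delta>0$ and an instance with two equally weighted prompts, one with a single correct response and one with correct modes $1,\dots,K$, such that the following holds for every mode $k$. If $\pi_0$ is level, both success probabilities are at least $1-\delta$, and*

$$
\sum_{m=1}^K|m-k|\,q_0(m)\le\rho,\qquad \hat\mu_0=M(\pi_0), \tag{5}
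$$

*then $q_t(k)\ge1-\epsilon$ for all sufficiently large $t$.*

*The same instance works for all parameters in Assumption 3.1. Its correct responses have lengths $O_{K,\rho}(\log(1/\epsilon))$, all within a factor of two. Any finite set of incorrect responses may be included, with $\delta$ depending on that set.*

For example, take $K=2$, $\rho=0.49$, and $\epsilon=0.01$. Whichever mode starts with 51% of the correct mass ends with at least 99%. Uncorrected KL-regularized training would leave it at 51%.

The mechanism is visible in (1). Raising the reference lowers each score in proportion to $h$, which favors shorter modes. If those modes have higher per-token surprisal, the reference rises further. On a single prompt, the reference eventually catches up with that prompt's surprisal. A second prompt with low surprisal keeps the gap open.

The next result detects multiple equilibria in a general instance. Write $\mathbb E_x$ and $\operatorname{Var}_x$ for moments under $p^\mu$ on prompt $x$.

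**Proposition 3.5 (Covariance condition).** *Let $\mu$ be an equilibrium for $M^{\rm seq}$. If*

$$
\operatorname{Cov}_{x\sim\nu}\!\left(\mathbb E_x[S/H],\ \frac{\operatorname{Var}_x(h)}{\mathbb E_x[h]\,\mathbb E_x[1/h]}\right)
>\sum_x\nu_x\frac{\mathbb E_x[H]\,\mathbb E_x[1/h]}{\mathbb E_x[h]}, \tag{6}
$$

*then there is another equilibrium on each side of $\mu$.*

The right side of (6) is homogeneous of degree zero in the lengths, while the second argument of the covariance has degree one. For long responses, a modest positive association between a prompt's surprisal and its length variability can therefore suffice.

## 4 LENGTH-MATCHED HISTORICAL REFERENCES

### 4.1 GLOBAL CONVERGENCE WITH A POOLED REFERENCE

A separate history for each prompt is of little use when prompts are rarely revisited, so we seek a pooled statistic. For $b=0$, the equilibrium equation is

$$
\sum_x\nu_x\,z_x(\mu)\,\mathbb E_x[w(H)h]=0.
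$$

Each $z_x$ is decreasing, but its coefficient moves with the length distribution unless $w(H)h$ is constant. This suggests the *length-matched reference*

$$
M^\star(\pi)=\frac{\mathbb E_\pi[(S+1)/\sqrt H]}{\mathbb E_\pi[\sqrt H]}. \tag{7}
$$

It averages per-token surprisal with weights proportional to $\sqrt H$. The extra nat makes the score $\zeta$ the exact gradient of $\mathbb E_\pi[(S+1)/h-\mu h]$ with respect to each prompt's probabilities, up to the factor $\nu_x$. Computing (7) requires only the surprisals and lengths that PC-RLVR already records.

**Theorem 4.1 (Convergence with the matched reference).** *On every instance, $M^\star$ has a unique maximizer $p^\star$ among policies supported on correct responses. With $\mu^\star=M^\star(p^\star)$, we have $p^\star=p^{\mu^\star}$. If $M=M^\star$ and $\beta\le e^{-2\eta\tau}$, then from every initialization there are $A<\infty$ and $\lambda\in(0,1)$ such that*

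$$
\|\pi_t-p^\star\|_1+|\hat\mu_t-\mu^\star|\le A\lambda^t.
$$

The limit does not depend on the initial state, the signals, or the gains. The conditions on $\eta$ and $\beta$ do not involve the instance or the initial policy, although the constants in the rate may.

### 4.2 NECESSITY OF THE SQUARE-ROOT WEIGHTING

No other length weighting has this property, whatever the offset.

**Theorem 4.2 (Locking under every other weighting).** *Let $M=M_{w,b}$, where $w(H)\sqrt H$ is not constant, and let $\epsilon>0$. There exist $\delta>0$ and a two-prompt instance, with two correct modes on one prompt, such that the following holds for $k=1,2$. If $\pi_0$ is level, both success probabilities are at least $1-\delta$, $q_0(k)\ge2/3$, and $\hat\mu_0=M(\pi_0)$, then $q_t(k)\ge1-\epsilon$ for all sufficiently large $t$.*

In particular, switching to a token-level average does not remove reference locking. Combining Theorems 4.1 and 4.2 gives a characterization.

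**Corollary 4.3 (Uniqueness of the weighting).** *Let $M=M_{w,1}$ and $\beta\le e^{-2\eta\tau}$. The policy converges to an initialization-independent limit on every instance if and only if $w(H)\propto H^{-1/2}$.*

## 5 A CONTROLLED EXAMPLE

Reference locking can occur below the 8,192-token limit used by Anonymous (n.d.). Consider two equally weighted prompts whose responses are all correct. One has a single response of length $4122$. The other has two modes, where mode $m$ contains $\lceil e^{c_mH_m}\rceil$ responses of length $H_m$:

$$
(H_1,c_1)=(78^2,\,0.30),\qquad (H_2,c_2)=(54^2,\,0.36).
$$

Substituting (4) into the equilibrium equation gives the following rounded values.

| Reference | Equilibrium $\mu$ | $q(1)$ | $q(2)$ |
|---|---|---|---|
| $M^{\rm seq}$ | $0.150$ | $1.00$ | $4\times10^{-9}$ |
| $M^{\rm seq}$ | $0.165$ | $0.51$ | $0.49$ |
| $M^{\rm seq}$ | $0.180$ | $6\times10^{-13}$ | $1.00$ |
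| $M^\star$ | $0.165$ | $0.50$ | $0.50$ |

At the middle equilibrium of $M^{\rm seq}$, the two sides of (6) are about $11$ and $1$. Lemma A.1 applies with $\bar u_m=1/9$, $\Delta=0.264$, and $I=[0.149,0.154]$ or $[0.176,0.181]$. Hence, under $M^{\rm seq}$ with a level initial policy and $\hat\mu_0=M(\pi_0)$, a mode that starts with 90% ends with at least 99.8%. Under $M^\star$ and the condition of Theorem 4.1, every initialization converges to the last row.

We chose the length $4122$ to make that row balanced. In general, the matched reference guarantees a unique limit, which need not be uniform.

## 6 CONCLUSION AND DISCUSSION

The historical reference in response-level prior correction helps determine which policy is learned. On one prompt, it selects the Shannon distribution over correct responses. When pooled as in PC-RLVR, it can preserve and amplify an initial preference among modes. Among length-weighted averages, only square-root weighting avoids this on all instances, and with a one-nat offset it gives global geometric convergence. Appendix A contains the proofs, and Appendix B discusses their scope.

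## AI USE STATEMENT

This paper was produced by an AI system. Its proofs have not been machine-checked or independently reviewed.

## REPRODUCIBILITY STATEMENT

All results are theoretical, and no training experiments were run. The numbers in Section 5 are direct evaluations of the stated formulas. No proof depends on them.

## A PROOFS OF MAIN THEORETICAL RESULTS

### A.1 PRELIMINARIES

We write $\varepsilon_t$ for a nonnegative sequence bounded by $A\lambda^t$ for some $A<\infty$ and $\lambda<1$. Both $\varepsilon_t$ and the constant $A$ may change between occurrences.

**Incorrect responses.** Each update multiplies the failure odds $(1-P_t(x))/P_t(x)$ by at most $e^{-\eta a_-(1-\tau)}$. Hence $P_t(x)$ is nondecreasing and $\log(1/P_t(x))\le\varepsilon_t$.

The function $u\log(1/u)$ is $\frac12$-Hölder on $[0,1]$, and the denominator of (3) is bounded away from zero. Thus $M$ is bounded and $\frac12$-Hölder. It follows that $\hat\mu_t$ is bounded and

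$$
\hat\mu_{t+1}-\hat\mu_t=\beta\big(M(p_t)-\hat\mu_t\big)+O(\varepsilon_t). \tag{8}
$$

**The conditional update.** Fix a prompt and set $g_t(u)=a_{t,x}\frac{2\tau}{\pi}\arctan(s_tu)$. This function is odd, increasing, $\Lambda$-Lipschitz, and bounded by $\tau$. On each bounded interval, its derivative has a positive lower bound independent of $t$.

Let $\zeta_t^-$ and $\zeta_t^+$ be the smallest and largest scores on $\mathcal Y_x^+$, and put $W_{t,x}=\zeta_t^+-\zeta_t^-$. Since $p_{t+1}\propto p_te^{\eta g_t(\zeta_t)}$, the intermediate value theorem gives $\bar z_t\in[\zeta_t^-,\zeta_t^+]$ such that

$$
d_t(y):=\log\frac{p_{t+1}(y)}{p_t(y)}=\eta\big(g_t(\zeta_t(y))-g_t(\bar z_t)\big),\qquad |d_t|\le2\eta\tau\le2. \tag{9}
$$

By (4),

$$
\zeta_t(y)-z_x(\hat\mu_t)=\frac1{h(y)}\left(\log\frac{p^{\hat\mu_t}(y)}{p_t(y)}+\log\frac1{P_t(x)}\right).
$$

The first logarithm is nonnegative for some $y$ and nonpositive for some $y$. Therefore

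$$
\zeta_t^--\varepsilon_t\le z_x(\hat\mu_t)\le\zeta_t^+,\qquad
\left|\log\frac{p^{\hat\mu_t}(y)}{p_t(y)}\right|\le h_{\max}W_{t,x}+\varepsilon_t. \tag{10}
$$

**A Bregman identity.** Put $\varphi(u)=u\log(1/u)+u$ and $\operatorname{kl}(u',u)=u'\log(u'/u)-u'+u$. For $u>0$ and $u'\ge0$,

$$
\varphi(u')-\varphi(u)=(u'-u)\log(1/u)-\operatorname{kl}(u',u). \tag{11}
$$

The remainder $\operatorname{kl}(u',u)$ is nonnegative and vanishes only when $u'=u$. If $u'=ue^d$ with $|d|\le2$, then

$$
|u'-u|\le4u|d|,\qquad \operatorname{kl}(u',u)\le(u'-u)d\le4ud^2. \tag{12}
$$

### A.2 PROOF OF PROPOSITION 3.2

*Proof.* Suppose $\hat\mu_t\to\mu$ and fix a prompt. By (1) and (9),

$$
\zeta_{t+1}(y)=\zeta_t(y)-\frac{\eta}{h(y)}\big(g_t(\zeta_t(y))-g_t(\bar z_t)\big)+o(1).
$$

The map $u\mapsto u-\eta g_t(u)/h(y)$ is nondecreasing because $\eta\Lambda\le1$. Replacing $\zeta_t(y)$ by its extreme values gives

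$$
\begin{aligned}
\zeta_{t+1}^+&\le\zeta_t^+-\tfrac{\eta}{h_{\max}}\big(g_t(\zeta_t^+)-g_t(\bar z_t)\big)+o(1),\\
\zeta_{t+1}^-&\ge\zeta_t^-+\tfrac{\eta}{h_{\max}}\big(g_t(\bar z_t)-g_t(\zeta_t^-)\big)-o(1).
\end{aligned}
$$

Subtracting,

$$
W_{t+1,x}\le W_{t,x}-\tfrac{\eta}{h_{\max}}\big(g_t(\zeta_t^+)-g_t(\zeta_t^-)\big)+o(1).
$$

Fix $\alpha>0$. By (10), the interval $[\zeta_t^-,\zeta_t^+]$ meets a fixed bounded set. If $W_{t,x}\ge\alpha$, it therefore contains an interval of length $\alpha$ within a fixed bounded set. In that case $g_t(\zeta_t^+)-g_t(\zeta_t^-)$ is at least a positive constant.

For large $t$, the width thus decreases by a fixed amount whenever it is at least $\alpha$, and otherwise increases by at most $o(1)$. Hence $\limsup_t W_{t,x}\le\alpha$ for every $\alpha>0$. By (10), $\pi_t\to p^\mu$. Passing to the limit in (8) gives $M(p^\mu)=\mu$.

Conversely, at $(p^\mu,\mu)$ all correct responses to $x$ have score $z_x(\mu)$, so the policy is unchanged. The reference is unchanged when $M(p^\mu)=\mu$. $\square$

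### A.3 PROOF OF THEOREM 3.3

*Proof.* Let $n=|\mathcal Y^+|$ and let $\mathbb E$ denote expectation under $p_t$. Define

$$
\sigma_t=\frac{\log(1/p_t)}{H},\quad m_t=\mathbb E\sigma_t,\quad \xi_t=m_t-\hat\mu_t,\quad f_t=g_t(\zeta_t),\quad G_t=(\mathbb Ef_t^2)^{1/2}.
$$

We use the bounded potential $\Psi_t=\sum_y\varphi(p_t(y))/H(y)=m_t+\mathbb E[1/H]$.

**Size of one update.** The normalizer $N_t=\mathbb Ee^{\eta f_t}$ lies in $[e^{-1},e]$ and satisfies $|N_t-1|\le2\eta G_t$. Thus $|\log N_t|\le6\eta G_t$, and $d_t=\eta f_t-\log N_t$ satisfies $(\mathbb Ed_t^2)^{1/2}\le7\eta G_t$. By (11) and (12),

$$
\Psi_{t+1}-\Psi_t=\sum_y(p_{t+1}-p_t)\sigma_t-R_t,\qquad 0\le R_t\le196\eta^2G_t^2. \tag{13}
$$

Consequently, $m_{t+1}-m_t=\sum_y(p_{t+1}-p_t)(\sigma_t-1/H)-R_t$. Since $u\log^2u\le1$ on $[0,1]$, we have $\mathbb E\sigma_t^2\le n$. Cauchy–Schwarz and (12) give

$$
|m_{t+1}-m_t|\le A_1\eta G_t,\qquad A_1:=28(\sqrt n+1)+196.
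$$

**Reference lag.** By (8),

$$
|\xi_{t+1}|\le(1-\beta)|\xi_t|+A_1\eta G_t+\varepsilon_t.
$$

Let $\|\cdot\|_T$ be the Euclidean norm of a sequence over $0\le t<T$. The triangle inequality gives

$$
\|\xi\|_T\le\frac{A_1\eta}{\beta}\|G\|_T+O(1), \tag{14}
$$

where the $O(1)$ term does not depend on $T$.

**One-step ascent.** We have

$$
\sum_y(p_{t+1}-p_t)\sigma_t=N_t^{-1}\,\mathbb E\big[(e^{\eta f_t}-1)(\sigma_t-m_t)\big],\qquad
\sigma_t-m_t=\frac{\zeta_t}{h}-\xi_t+O(\varepsilon_t).
$$

The quantities $f_t$ and $\zeta_t$ have the same sign. Moreover, $|\zeta_t|\ge|f_t|/\Lambda$ and $|e^{\eta f_t}-1|\ge\eta|f_t|/e$. With $a_1:=1/(e^2\Lambda h_{\max})$, equation (13) yields

$$
\Psi_{t+1}-\Psi_t\ge\eta\big((a_1-196\eta)G_t^2-6G_t|\xi_t|\big)-\varepsilon_t.
$$

Summing over $t<T$ and applying Cauchy–Schwarz and (14), we obtain

$$
\left(a_1-196\eta-\frac{6A_1\eta}{\beta}\right)\|G\|_T^2\le O(1)\,(1+\|G\|_T).
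$$

Take $c=a_1/(2(196+6A_1))$. When $\eta\le c\beta$, the coefficient on the left is at least $a_1/2$. Hence $G_t$ is square-summable, and so is $\xi_t$ by (14). In particular, $G_t\to0$ and $\hat\mu_{t+1}-\hat\mu_t\to0$.

**Completion of the proof.** Let $(p,\mu)$ be a subsequential limit of $(p_t,\hat\mu_t)$. If $p(y)>0$, then $G_t\to0$ forces $\zeta_t(y)\to0$ along the subsequence, so $p(y)=e^{-\mu H(y)}$. Therefore

$$
\sum_{y\in\operatorname{supp}p}e^{-\mu H(y)}=1. \tag{15}
$$

Each nonempty support determines exactly one $\mu$, so $\hat\mu_t$ has finitely many limit points. A bounded sequence with vanishing increments and finitely many limit points converges. By Proposition 3.2, the policy converges to a distribution with support $\mathcal Y^+$. Equation (15) then gives $\mu=C$ and $p=e^{-CH}$. $\square$

### A.4 PROOF OF THEOREM 3.4

We first prove a trapping lemma, which is also used for Theorem 4.2.

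**Block instances.** Take two equally weighted prompts. The first has one correct mode, labelled $0$, with $q(0)=1$. The second has correct modes $1,\dots,K$. Mode $m$ consists of $\lceil e^{c_mH_m}\rceil$ responses of length $H_m=h_m^2$, where $c_m\ge0$. Put

$$
\ell_m(\mu)=h_m(c_m-\mu),\qquad h_-=\min_{1\le m\le K}h_m.
$$

For a level policy with success probabilities at least $\frac12$, every response $y$ in mode $m$ satisfies

$$
S(y)=c_mH_m+\log\frac1{q(m)}+\theta(y),\qquad -1\le\theta(y)\le3. \tag{16}
$$

Indeed, rounding and conditioning on success each contribute a term in $[0,\log2]$, and within-mode variation contributes a term in $[-1,1]$.

**Lemma A.1 (Trapping region).** *Fix $k\in\{1,\dots,K\}$, a compact interval $I$, $\Delta>0$, and $\delta\in[0,\frac12]$. Put $\epsilon_0=e^{8-h_-\Delta}$. For $m\in\{1,\dots,K\}\setminus\{k\}$, let $\bar u_m\ge\epsilon_0$ satisfy $\sum_m\bar u_m\le1$. Let $\Pi$ consist of the level policies with success probabilities at least $1-\delta$ and $q(m)/q(k)\le\bar u_m$ for all such $m$. Suppose that*

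1. *$\ell_k(\mu)-\ell_m(\mu)\ge\Delta$ for all $\mu\in I$ and all such $m$;*
2. *$M(\Pi)\subseteq I$.*

*If $(\pi_0,\hat\mu_0)\in\Pi\times I$, then the trajectory stays in $\Pi\times I$, and $q_t(k)\ge1-K\epsilon_0$ for all sufficiently large $t$.*

*Proof.* Suppose $(\pi_t,\hat\mu_t)\in\Pi\times I$. Then $\hat\mu_{t+1}\in I$ by convexity, and the success probabilities do not decrease.

Within a mode, surprisal is updated by $S\mapsto S-\eta g_t((S-H_m\hat\mu_t)/h_m)$ plus a common constant. This map is nondecreasing and $1$-Lipschitz, so $\pi_{t+1}$ is level.

Fix $m\ne k$ and set $u_t=q_t(m)/q_t(k)$. The hypotheses imply $q_t(k)\ge\frac12$ and $h_-\Delta\ge8$. By (16), every $y'$ in mode $k$ satisfies

$$
\zeta_t(y')\ge\ell_k(\hat\mu_t)-1/h_-.
$$

If $u_t\ge e^{-2}\epsilon_0$, then $\log(1/q_t(m))+3\le h_-\Delta-2$. Every $y$ in mode $m$ then satisfies

$$
\zeta_t(y)\le\ell_m(\hat\mu_t)+\Delta-2/h_-\le\ell_k(\hat\mu_t)-2/h_-.
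$$

Since $\ell_k(I)$ is bounded, $g_t(\zeta_t(y'))-g_t(\zeta_t(y))\ge\iota$ for some $\iota>0$ independent of $t$. Thus $u_{t+1}\le e^{-\eta\iota}u_t$.

If instead $u_t<e^{-2}\epsilon_0$, then $u_{t+1}\le e^{2\eta\tau}u_t\le\epsilon_0$. In both cases,

$$
u_{t+1}\le\max\{e^{-\eta\iota}u_t,\ \epsilon_0\}.
$$

This proves invariance and gives $u_t\le\epsilon_0$ for large $t$. Summing over $m\ne k$ completes the proof. $\square$

**Completion of the proof.**

*Proof of Theorem 3.4.* For $1\le m\le K$, define

$$
j_m=6K+m,\qquad \kappa=\frac1{28K},\qquad c_m=2\kappa j_m,\qquad h_m=\frac{L}{4j_m^2-1},
$$

where $L$ is a large common multiple of the integers $4j_m^2-1$. Set $c_0=0$ and $H_0=H_1$, so that mode $0$ has one response. Any two of these lengths have ratio at most $(49/36)^2<2$.

At $\mu=\kappa(j_m+\frac12)$, both $\ell_m$ and $\ell_{m+1}$ equal $\kappa L/(2(2j_m+1))$. Hence

$$
\ell_{m+1}(\mu)-\ell_m(\mu)=(h_m-h_{m+1})\big(\mu-\kappa(j_m+\tfrac12)\big). \tag{17}
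$$

Fix $\rho'\in(\rho,\frac12)$ and let $I=[\kappa(j_k-\rho'),\kappa(j_k+\rho')]$. On $I$, the difference (17) is at least $\Delta$ for $m<k$ and at most $-\Delta$ for $m\ge k$, where

$$
\Delta=\kappa(\tfrac12-\rho')\min_{1\le m<K}(h_m-h_{m+1}).
$$

This verifies condition 1. Also, $h_-\Delta$ is a positive constant times $L^2$.

Let $u_m^0=q_0(m)/q_0(k)$ and $\bar u_m=u_m^0+\epsilon_0$. The inequality in (5) is equivalent to

$$
\sum_{m\ne k}u_m^0\big(|m-k|-\rho\big)\le\rho.
$$

All coefficients lie in $[1-\rho,K]$. Thus $\sum_m\bar u_m\le\rho/(1-\rho)+K\epsilon_0\le1$ for large $L$.

If an allocation $q$ has ratios $u_m\le\bar u_m$, then $\sum_{m\ne k}u_m(|m-k|-\rho)\le\rho+K^2\epsilon_0$. Multiplying by $q(k)$ gives

$$
\sum_{m=1}^K|m-k|\,q(m)\le\rho+K^2\epsilon_0.
$$

Now let $\pi\in\Pi$, and let $p$ be $\pi$ conditioned on success. The first prompt contributes zero to $M^{\rm seq}(p)$. By (16),

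$$
\big|M^{\rm seq}(p)-\kappa j_k\big|\le\kappa(\rho+K^2\epsilon_0)+\frac{\log K+3}{h_-^2}.
$$

For large $L$, the right side is strictly less than $\kappa\rho'$. Fix such an $L$ and any finite set of incorrect responses. Uniform continuity of $M$ gives $\delta>0$ for which condition 2 holds, simultaneously for all $k$ and all $q_0$ satisfying (5).

Since $\pi_0\in\Pi$, we have $\hat\mu_0=M(\pi_0)\in I$. Lemma A.1 gives $q_t(k)\ge1-K\epsilon_0$ for large $t$. All requirements on $L$, including $K\epsilon_0\le\epsilon$, can be met with $L^2=O_{K,\rho}(\log(1/\epsilon))$. $\square$

Because $c_m\le\frac12<\log2$, Kraft's inequality shows that for large $L$ these correct responses can be realized as prefix-free strings over two tokens.

### A.5 PROOF OF PROPOSITION 3.5

*Proof.* Differentiating the normalization of (4) gives $z_x'=-\mathbb E_x[H]/\mathbb E_x[h]$. Therefore

$$
\frac{d}{d\mu}\mathbb E_x[1/h]=-\mathbb E_x[h]-z_x'=\frac{\operatorname{Var}_x(h)}{\mathbb E_x[h]}.
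$$

Also, $\mathbb E_x[S/H]-\mu=z_x\mathbb E_x[1/h]$. Thus $Q(\mu):=M^{\rm seq}(p^\mu)-\mu$ has derivative

$$
Q'(\mu)=\sum_x\nu_x\left[\big(\mathbb E_x[S/H]-\mu\big)\frac{\operatorname{Var}_x(h)}{\mathbb E_x[h]\,\mathbb E_x[1/h]}-\frac{\mathbb E_x[H]\,\mathbb E_x[1/h]}{\mathbb E_x[h]}\right].
$$

At an equilibrium, $\mu$ is the $\nu$-mean of $\mathbb E_x[S/H]$, so (6) says that $Q'(\mu)>0$. Hence $Q$ is negative just to the left of $\mu$ and positive just to the right. Since $M^{\rm seq}$ is bounded, $Q$ is positive far to the left and negative far to the right. It therefore has a further zero on each side. $\square$

### A.6 PROOF OF THEOREM 4.1

*Proof.* For a policy $p$ supported on correct responses, put $B(p)=\mathbb E_p[h]\in[1,h_{\max}]$ and

$$
F(p,\mu)=\mathbb E_p[(S+1)/h]-\mu B(p)=B(p)\big(M^\star(p)-\mu\big).
$$

If $p$ is positive on all correct responses, then (11) gives

$$
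F(p',\mu)-F(p,\mu)=\sum_x\nu_x\sum_{y\in\mathcal Y_x^+}\left[(p'-p)\frac{\log(1/p)-\mu H}{h}-\frac{\operatorname{kl}(p',p)}{h}\right]. \tag{18}
$$

**The unique maximizer.** At $p=p^\mu$, the fraction multiplying $p'-p$ is constant on each prompt, so its contribution vanishes. With $\Gamma(\mu)=F(p^\mu,\mu)$, we obtain

$$
\Gamma(\mu)-F(p',\mu)=\sum_x\nu_x\sum_{y\in\mathcal Y_x^+}\frac{\operatorname{kl}(p',p^\mu)}{h}. \tag{19}
$$

Thus $p^\mu$ uniquely maximizes $F(\cdot,\mu)$. The function $\Gamma$ is a maximum of affine functions with slopes in $[-h_{\max},-1]$. It therefore has a unique zero $\mu^\star$, and

$$
\Gamma(\mu)\ge\mu^\star-\mu\qquad\text{for }\mu\le\mu^\star. \tag{20}
$$

Taking $\mu=\mu^\star$ in (19) shows that $M^\star(p')\le\mu^\star$, with equality exactly at $p'=p^{\mu^\star}$.

**One-step ascent.** By (9), the quantities $p_{t+1}-p_t$, $d_t$, and $\zeta_t-\bar z_t$ have the same sign. Since $\eta\Lambda\le1$, we also have $|d_t|\le|\zeta_t-\bar z_t|$. On each prompt,

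$$
\begin{aligned}
\sum_y(p_{t+1}-p_t)\zeta_t&=\sum_y(p_{t+1}-p_t)(\zeta_t-\bar z_t)\\
&\ge\sum_y(p_{t+1}-p_t)d_t=\operatorname{KL}(p_{t+1}\|p_t)+\operatorname{KL}(p_t\|p_{t+1}).
\end{aligned}
$$

Apply (18) with $p=p_t$, $p'=p_{t+1}$, and $\mu=\hat\mu_t$. The first fraction equals $\zeta_t+O(\varepsilon_t)$. The remainder on each prompt is at most $\operatorname{KL}(p_{t+1}\|p_t)$, because $h\ge1$. Let $D_t$ be the $\nu$-average of $\operatorname{KL}(p_t\|p_{t+1})$, and let $F_t=F(p_t,\hat\mu_t)$. Then

$$
F(p_{t+1},\hat\mu_t)\ge F_t+D_t-\varepsilon_t.
$$

**Convergence of the reference.** By (8),

$$
\hat\mu_{t+1}-\hat\mu_t=\beta F_t/B(p_t)+O(\varepsilon_t). \tag{21}
$$

Since $F_{t+1}=F(p_{t+1},\hat\mu_t)-B(p_{t+1})(\hat\mu_{t+1}-\hat\mu_t)$, it follows that

$$
F_{t+1}\ge(1-\beta_t)F_t+D_t-\varepsilon_t,\qquad \beta_t:=\beta\,\frac{B(p_{t+1})}{B(p_t)}.
$$

By (9) and $\beta\le e^{-2\eta\tau}$, we have $\beta e^{-2}\le\beta_t\le1$. The negative part $F_t^-=\max\{-F_t,0\}$ therefore satisfies

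$$
F_{t+1}^-\le(1-\beta e^{-2})F_t^-+\varepsilon_t,
$$

so it decays geometrically. Absorbing it into $\varepsilon_t$ gives

$$
D_t\le|F_{t+1}|+\varepsilon_t,\qquad
\hat\mu_{t+1}-\hat\mu_t\ge\frac{\beta}{h_{\max}}|F_t|-\varepsilon_t. \tag{22}
$$

Because $\hat\mu_t$ is bounded, $\sum_t|F_t|<\infty$. By (21), $\hat\mu_t$ converges to some $\mu$. Proposition 3.2 gives $p_t\to p^\mu$ and $M^\star(p^\mu)=\mu$. Thus $\Gamma(\mu)=0$ and $\mu=\mu^\star$.

**Geometric rate.** The convergence just proved shows that, on correct responses, $p_t$ is bounded away from zero and $\zeta_t$ is bounded. Let $W_t=\max_xW_{t,x}$. By (9) and the lower bound on $g_t'$, we have $W_t\le A\max_y|d_t(y)|$. On each prompt,

$$
\operatorname{KL}(p_t\|p_{t+1})=\sum_yp_t(e^{d_t}-1-d_t)\ge\tfrac14\sum_yp_td_t^2.
$$

Hence

$$
W_t^2\le AD_t. \tag{23}
$$

For large $t$, equations (19), (12), and (10) give $\Gamma(\hat\mu_t)-F_t\le AW_t^2+\varepsilon_t$. Put $\delta_t=\mu^\star-\hat\mu_t$. Using (20), (22), and (23), we find a constant $A_2>1$ such that

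$$
\delta_t\le A\big(|F_t|+|F_{t+1}|\big)+\varepsilon_t\le A_2(\delta_t-\delta_{t+2})+\varepsilon_t.
$$

The first inequality is trivial when $\delta_t<0$. Rearranging gives $\delta_{t+2}\le(1-1/A_2)\delta_t+\varepsilon_t$. Summing the second inequality of (22) from $t$ to infinity also gives $\delta_t\ge-\varepsilon_t$. Therefore $|\delta_t|$ decays geometrically.

By (22) and (23), so do $|F_t|$, $D_t$, and $W_t$. Equation (10), smoothness of $\mu\mapsto p^\mu$, and the decay of incorrect mass complete the proof. $\square$

### A.7 PROOF OF THEOREM 4.2

*Proof.* Choose $H_1<H_2$ such that the numbers $v_m=w(H_m)h_m$ differ, and let $\chi=\operatorname{sign}(v_1-v_2)$. Construct a block instance with $K=2$, $H_0=H_1$, and

$$
c_m=L\left(\vartheta+\frac{\chi}{h_m}\right)\quad(m=1,2),\qquad
c_0=L\left(\vartheta-\frac{\chi(v_1+v_2)}{2v_1h_1}\right).
$$

Here $\vartheta$ is fixed and large enough to make all three numbers positive, and $L$ will be large. Then

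$$
\ell_1(\mu)-\ell_2(\mu)=(h_2-h_1)(\mu-L\vartheta). \tag{24}
$$

The quantity $w(H_m)H_m(c_m-L\vartheta)$ equals $L\chi v_m$ for $m=1,2$, and equals $-L\chi(v_1+v_2)/2$ for $m=0$. By (16), every level policy $p$ supported on correct responses therefore satisfies

$$
M_{w,b}(p)-L\vartheta=L\,\frac{|v_1-v_2|\,\big(q(1)-\tfrac12\big)}{v_1h_1+q(1)v_1h_1+q(2)v_2h_2}+O(1), \tag{25}
$$

uniformly in $p$ and $L$.

There are constants $0<\alpha_-<\alpha_+$ such that the fraction in (25) lies in $[2\alpha_-,\alpha_+]$ when $q(1)\ge\frac23$, and in $[-\alpha_+,-2\alpha_-]$ when $q(2)\ge\frac23$. Set

$$
I_1=L\vartheta+L[\alpha_-,2\alpha_+],\qquad I_2=L\vartheta-L[\alpha_-,2\alpha_+],\qquad \Delta=L\alpha_-(h_2-h_1).
$$

For either $k$, apply Lemma A.1 with $I=I_k$ and $\bar u_m=\frac12$. Condition 1 follows from (24). For large $L$, equation (25) places $M_{w,b}(p)$ in a compact subset of the interior of $I_k$ whenever $q(k)\ge\frac23$. Uniform continuity then gives condition 2 for sufficiently small $\delta$.

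Finally, $\epsilon_0=e^{8-h_1\Delta}\le\min\{\frac12,\frac\epsilon2\}$ for large $L$. The lemma gives $q_t(k)\ge1-\epsilon$ for all sufficiently large $t$. $\square$

## B LIMITATIONS AND FUTURE DIRECTIONS

First, our results concern exact updates of unrestricted policies. They do not model finite rollouts, clipping, length normalization of the loss, or shared parameters. Online adaptation of $\gamma$ is covered only while it stays in a compact subset of $(0,\infty)$. We have not measured reference locking in language-model training, although (6) suggests which statistics to examine.

Second, we assume a persistent positive signal on correct responses. Group-relative advantages vanish as a prompt is solved, which can halt redistribution, as Anonymous (n.d.) notes. The matched reference does not address that separate obstacle. Nor does independence from initialization imply uniform coverage, since $p^\star$ depends on how many responses of each length a mode contains.

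Finally, the characterization applies to the family (3) with the square-root score (1). Theorem 4.2 allows the vocabulary to grow in order to handle arbitrary weights, whereas Theorem 3.4 needs only two tokens. Our convergence proof uses the one-nat offset. Whether square-root weighting converges globally without it remains open.
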